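\documentclass[onecolumn,pre]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\half}{\tfrac12}
\newcommand{\defn}{\textit}
\newcommand{\Tr}{\mathop\mathrm{Tr}}
\renewcommand{\Im}{\mathop\mathrm{Im}}
\newcommand{\mat}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ib}{{\bar\imath}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Counting the eigenvalues of random networks containing short loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Message passing gives the limiting spectrum of a random network built from edges, triangles, and other small motifs, but little is known about its error on a finite network once the artificial broadening of the spectrum is removed.  We bound this error for networks in which motifs from a fixed finite list, with integer weights, are attached to the nodes at random, the degrees being arbitrary apart from a bound on their mean square.  With high probability, message passing on a network of $n$ nodes gives the number of eigenvalues in every interval, however short, to within $O(n^{16/17})$.  This includes the multiplicity of every eigenvalue.  The eigenvalue distribution also approaches its large-size limit uniformly over intervals, with an error of order $n^{-1/32}$ plus the error in the degree distribution.  In particular, the spectrum of the Erd\H{o}s--R\'enyi graph of any fixed mean degree converges at a power-law rate in Kolmogorov distance.  The proofs rest on estimates that depend only logarithmically on the broadening.
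\end{abstract}

\maketitle

\section{Introduction}
A basic question about the adjacency matrix of a network is how many of its eigenvalues lie in a given interval.  For sparse networks the main analytic tool is message passing, also called the cavity method~\cite{RCKT08}.  Newman~\cite{Newman19} extended the method to networks assembled from small subgraphs or \defn{motifs}, which may contain loops, and it has since been developed further~\cite{CN19}.  In these calculations each eigenvalue is broadened into a Lorentzian of width~$\eta$, and the spectrum itself is recovered as $\eta\to0$.  The results agree well with direct diagonalization, even at the delta-function peaks that are typical of sparse networks.

The usual justification is that a large random network looks locally like a tree of motifs.  This implies weak convergence of the eigenvalue distribution~\cite{BL10}.  For integer matrices an arithmetic argument improves this to convergence on every interval~\cite{Luck94,ATV13,Bordenave25}.  But the tree-like neighborhoods of an $n$-node network have radius only of order $\log n$, and that information alone cannot give an error smaller than order $1/\log n$, as a disjoint union of cycles of length about $\log n$ shows.

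Much finer results are known in special cases.  There are local laws for random regular graphs~\cite{HY24}, for the same graphs with weak disorder at energies inside the band~\cite{OAI26}, for random lifts of a fixed graph away from its singular energies~\cite{HX26}, and for Erd\H{o}s--R\'enyi graphs of at least logarithmic degree~\cite{HKM19}.  In these cases the limiting density is regular where the estimates apply.  The spectrum of a typical network of constant mean degree is quite different.  That of the Erd\H{o}s--R\'enyi graph has a delta peak at every totally real algebraic integer~\cite{Salez15}, so the peaks are dense in the line.  The peak at zero is well understood~\cite{BLS11,GKSS23}, but we know of no power-law error bound that holds for all intervals, even for this simplest model.

The difficulty is one of resolution.  A calculation with broadening~$\eta$ cannot locate the eigenvalues that lie within~$\eta$ of the end of an interval.  Leaving aside one possible delta peak, the general bound on the fraction of such eigenvalues is only of order $[\log(1/\eta)]^{-1/2}$.  To obtain a power law from this bound, even perfect accuracy at $\eta=1/n$ would not suffice.  We need to reach $\eta=\exp(-n^c)$, where any estimate that loses a power of $1/\eta$ is useless.

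In this paper we prove estimates that lose only powers of $\log(1/\eta)$.  They apply to random motif networks with any degree sequence of bounded mean square, at all energies, whether the eigenvectors are localized or not.  For integer weights we deduce that message passing counts the eigenvalues in all intervals at once with an error $O(n^{16/17})$, and that the eigenvalue distribution converges to its limit at a power-law rate whenever the degree distribution does.  We do not expect our exponents to be optimal.

The method is to replace the complex resolvent by a real Gaussian distribution whose inverse covariance is $(\mat{A}-x)^2+\eta^2$.  Its entropy per variable is of order $\log(n/\eta)$ at most, so its correlations can be suppressed cheaply by conditioning on a few variables.  This is the pinning technique of Refs.~\cite{Montanari08,RT12}, which has been used to derive approximate message passing equations~\cite{CP19} and to compute the ranks of sparse matrices~\cite{CEGHR23}.  The main new ingredient is an inequality, Lemma~\ref{lem:stable}, which shows that approximate solutions of the Gaussian message passing equations give approximately correct answers, with a constant that does not depend on~$\eta$ at all.  To compare networks of different sizes we use an interpolation of the type studied in Refs.~\cite{BGT13,Salez16}, with symmetry taking the place of the convexity assumed there.

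\section{Random networks containing short loops}

\subsection{The model}
We use the random graph model of Refs.~\cite{Newman09,Miller09,KN10}.  Fix a finite list of motifs.  Each motif~$\sigma$ has a finite set of \defn{corners} and a symmetric integer matrix $\mat{A}_\sigma$ indexed by them.  Normally this is its adjacency matrix, but its Laplacian or a matrix of signed weights would do equally well.  Every corner is labeled with a \defn{role}, and different motifs in the list use different roles.

A degree sequence gives each node $u=1,\ldots,n$ a vector $d_u=(d_{ur})$, where $d_{ur}$ is its number of \defn{stubs} of role~$r$.  We require that some collection of copies of the motifs have exactly as many corners of each role~$r$ as there are stubs, and we call this number~$m_r$.  The stubs and corners of each role are then matched uniformly at random.  A matched pair is a \defn{link}, and the bipartite graph of nodes, motifs, and links is the \defn{factor graph}.  The matrix of the network is
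\begin{equation}
\mat{A}=\mat{J}^T\mat{M}\mat{J},\qquad \mat{M}=\bigoplus_\sigma\mat{A}_\sigma,
\label{eq:A}
\end{equation}
where the sum is over the copies of the motifs, and $J_{iu}=1$ if corner~$i$ is linked to node~$u$ and $0$ otherwise.  Multiple edges and self-loops are retained.  If the only motif is a single edge we have the configuration model.

Our one assumption on the degrees is
\begin{equation}
{1\over n}\sum_u|d_u|^2\le D,\qquad |d_u|=\sum_r d_{ur}.
\label{eq:D}
\end{equation}
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $D$ and the list of motifs, and $C$ may change from line to line.  In the proofs we may take $n$ large, since bounded $n$ can be absorbed into the constants.

\subsection{Message passing}
Let $\rho=n^{-1}\sum_l\delta_{\lambda_l}$ be the distribution of the eigenvalues of~$\mat{A}$.  It is the average over nodes of the local spectral measures~$\rho_u$, defined for $z=x+\ii\eta$ with $\eta>0$ by
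\[
G_u(z)=\bigl[(z-\mat{A})^{-1}\bigr]_{uu}=\int{d\rho_u(\lambda)\over z-\lambda}.
\]
The method of Ref.~\cite{Newman19} places two messages on each link.  With the walks inside each motif summed as a matrix inverse, its equations are
\begin{equation}
g_{\sigma u}={1\over z-\sum_{\tau\ne\sigma}\mu_{u\tau}},\qquad
\mu_{u\sigma}=(\mat{A}_\sigma)_{uu}+\mat{v}^T\bigl[\mathrm{diag}(1/g_{\sigma v})-\mat{A}_\sigma'\bigr]^{-1}\mat{v}.
\label{eq:mp}
\end{equation}
Here $\mat{A}'_\sigma$ is $\mat{A}_\sigma$ with the corner at~$u$ removed, $\mat{v}$ lists the weights between that corner and the others, and parallel links are treated separately.  The resulting estimate of $G_u$ is $\tilde G_u=1/(z-\sum_\sigma\mu_{u\sigma})$.

We take the solution reached by iteration from $\mu=0$.  To see that it exists, unfold the factor graph into its universal covering tree and define a bounded operator $\tilde{\mat{A}}$ on the cover by Eq.~\eqref{eq:A}.  After $t$ iterations we have the exact resolvent of the first $t$ generations of motifs around~$u$ in the cover, and these truncations converge strongly to~$\tilde{\mat{A}}$.  Thus $\tilde G_u$ is a diagonal element of $(z-\tilde{\mat{A}})^{-1}$.  Let $\tilde\rho_u$ be the corresponding spectral measure.  The probability measure $\tilde\rho=n^{-1}\sum_u\tilde\rho_u$ is the message passing spectrum of the given network at zero broadening.

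\subsection{Results}
We measure errors by
\[
\Delta(\omega,\omega')=\sup_I|\omega(I)-\omega'(I)|,
\]
where $I$ runs over all intervals, including half-lines and single points.  Within a factor of two this is the Kolmogorov distance.

\begin{theorem}
\label{thm:mp}
For the random network above, with any degree sequence satisfying~\eqref{eq:D},
\[
\Delta(\rho,\tilde\rho)\le Cn^{-1/17}
\]
with probability at least $1-e^{-\sqrt n}$.
\end{theorem}

Let $p_n(d)$ be the fraction of nodes with degree vector~$d$, and write $\|p-p'\|=\sum_d(1+|d|)\,|p(d)-p'(d)|$.

\begin{theorem}
\label{thm:limit}
Let $p$ be a limit, in this norm, of the distributions of degree sequences satisfying~\eqref{eq:D}.  There is a probability measure~$\rho_p$, depending only on $p$ and the motifs, such that for the random network with any degree sequence satisfying~\eqref{eq:D},
\[
\Delta(\rho,\rho_p)\le C\bigl(n^{-1/32}+\|p_n-p\|\bigr)
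\]
with probability at least $1-e^{-\sqrt n}$.
\end{theorem}

Theorem~\ref{thm:mp} is derived from an estimate for individual nodes.  Define a Lorentzian window of unit height, and the weight that node~$u$ places in it, by
\begin{equation}
\ell_{x,\eta}(\lambda)={\eta^2\over(\lambda-x)^2+\eta^2},\qquad
w_u=\int\ell_{x,\eta}\,d\rho_u=-\eta\Im G_u(x+\ii\eta).
\label{eq:w}
\end{equation}
Let $\tilde w_u$ be the same quantity for~$\tilde\rho_u$.

\begin{theorem}
\label{thm:window}
Under the assumptions of Theorem~\ref{thm:mp}, for every real $x$ and every $\eta>0$,
\[
\E\,{1\over n}\sum_u|w_u-\tilde w_u|\le C\biggl[{\log(n+|x|+\eta+1/\eta)\over n}\biggr]^{1/5}.
\]
\end{theorem}

We will use two standard facts.  The \defn{rank inequality} says that if two symmetric matrices differ by a matrix of rank~$k$, then their numbers of eigenvalues in any half-line differ by at most~$k$.  The \defn{permutation inequality}, which is Azuma's inequality applied to a permutation revealed one element at a time~\cite{Maurey79}, concerns a function~$f$ of independent uniform permutations of $m$ objects in all.  If no transposition changes $f$ by more than~$s$, then $\Pr(|f-\E f|>t)\le2\exp[-t^2/(2ms^2)]$.

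\section{Message passing with exponentially small broadening}
In this section we prove Theorem~\ref{thm:window}.  We identify quadratic forms with symmetric matrices, ordered in the usual way, and write $Y\approx_\epsilon Z$ if $e^{-\epsilon}Z\le Y\le e^\epsilon Z$.  For positive definite matrices this relation is preserved by inversion and by restriction to a subspace.  The \defn{precision} of a Gaussian vector is the inverse of its covariance.

\subsection{Gaussian networks}
\label{sec:gauss}
We refer to nodes and motifs alike as \defn{factors}, and to stubs and corners as \defn{ports}.  Nodes without stubs have $w_u=\tilde w_u$ and will be left out.  If $|F|$ is the number of ports of factor~$F$, then $\sum_F|F|^2=O(n)$ by~\eqref{eq:D}.

Give each port~$i$ a variable $X_i\in\mathbb{R}^2$.  Give each factor a quadratic form $Q_F$ in the variables $X_F$ of its ports, independent of the matching, such that
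\begin{equation}
e^{-\Lambda}\le Q_F\le e^{\Lambda}
\label{eq:Lambda}
\end{equation}
for some $\Lambda\ge\log n$.  In a \defn{state} of the system each port is either \defn{linked} to a partner~$\ib$, or \defn{pinned}, or \defn{free}.  A link always joins a stub to a corner.  The state defines a subspace~$V$ by the conditions $X_i=X_\ib$ at links and $X_i=0$ at pins, and a Gaussian distribution on~$V$ with density proportional to $\exp[-\half\sum_FQ_F(X_F)]$.  If we take as coordinates one vector for each link and each free port, its precision~$H$ satisfies
\begin{equation}
e^{-\Lambda}\le H\le2e^\Lambda.
\label{eq:H}
\end{equation}

Let $\Sigma$ be the covariance of all the port variables, and let $\Sigma_F$, $\Sigma_i$, and $\Sigma_B$ be its blocks for a factor, a port, and a set of ports.  With $Q=\bigoplus_FQ_F$, the matrix $Q^{1/2}\Sigma Q^{1/2}$ is the orthogonal projection onto $Q^{1/2}V$.  Hence $\Sigma_F\le Q_F^{-1}$ and $\sum_F\Tr Q_F\Sigma_F=\dim V$.  We measure errors at~$F$ with the operator norm
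\[
\|Y\|_F=\bigl\|Q_F^{1/2}YQ_F^{1/2}\bigr\|.
\]
Linking or pinning free ports shrinks $V$ to a subspace~$V'$ and lowers $\Sigma$ to a matrix~$\Sigma'$.  The difference is nonnegative and has rank $\dim V-\dim V'$, and
\begin{equation}
\sum_F\|\Sigma_F-\Sigma'_F\|_F\le\sum_F\Tr Q_F(\Sigma_F-\Sigma'_F)=\dim V-\dim V'.
\label{eq:cost}
\end{equation}

The Gaussian system has its own message passing equations.  The message arriving at a linked port~$i$ is a nonnegative quadratic form $K_i$ on~$\mathbb{R}^2$, and we put $K_i=0$ at free ports.  The message leaving factor~$F$ through port~$i$ is the form
\begin{equation}
\phi_i(K)[v]=\min_{X_F:\,X_i=v}\Bigl[Q_F(X_F)+\sum_{j\in F,\,j\ne i}K_j(X_j)\Bigr],
\label{eq:phi}
\end{equation}
with pinned variables held at zero.  The equations are $K_\ib=\phi_i(K)$ for all linked~$i$.  The covariance predicted by any set of messages is
\[
\Sigma_F(K)=\Bigl(Q_F+\bigoplus_{j\in F}K_j\Bigr)^{-1},
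\]
where the inverse is taken on the unpinned ports and extended by zero.  It is at most $Q_F^{-1}$, and its block at port~$i$ is $[K_i+\phi_i(K)]^{-1}$.

Equation~\eqref{eq:phi} is a minimum of affine functions of~$K$.  It shows that $\phi_i$ is increasing and concave, that $\phi_i(cK)\le c\,\phi_i(K)$ for $c\ge1$, and that $e^{-\Lambda}\le\phi_i\le e^\Lambda$.  (Monotonicity is a familiar tool for Gaussian message passing~\cite{DMWKM18}.)  Iteration from zero therefore increases to a solution~$K^*$, and we write $\Sigma_F^*=\Sigma_F(K^*)$.

For arbitrary messages, taking the trace of $(Q_F+\bigoplus K_j)\Sigma_F(K)$ gives
\begin{equation}
U(K):=\sum_F\Tr Q_F\Sigma_F(K)
=2\times(\text{number of unpinned ports})-\sum_{i\ \mathrm{linked}}\Tr K_i[K_i+\phi_i(K)]^{-1}.
\label{eq:U}
\end{equation}
If $\phi_i(K)$ is replaced by~$K_\ib$, the two terms belonging to each link add up to~2.  So the solution obeys the sum rule $U(K^*)=\dim V$.  By induction on the iterations, linking or pinning free ports can only raise~$K^*$, and hence can only lower~$\Sigma_F^*$.  It follows that \emph{Eq.~\eqref{eq:cost} also holds for the predicted covariances~$\Sigma_F^*$.}

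\subsection{Representing the spectrum}
\label{sec:rep}
Write $X_i=(a_i,b_i)$ and let $s_u$ be the average of $a_i$ over the stubs of node~$u$.  We choose
\begin{align}
Q_u&=\eta^2s_u^2+\Bigl(\sum_{i\in u}b_i-xs_u\Bigr)^2+W\sum_{i\in u}(a_i-s_u)^2+{1\over W}\sum_{i\in u}b_i^2,\nonumber\\
Q_\sigma&=W|b_\sigma-\mat{A}_\sigma a_\sigma|^2+{1\over W}|a_\sigma|^2.
\label{eq:Q}
\end{align}
Here $W$ is a sufficiently large fixed power of $N=n+|x|+\eta+1/\eta$.  These forms satisfy~\eqref{eq:Lambda} with $\Lambda=C\log N$.

Consider the state in which all ports are linked as in the network.  Change variables to $(s,a',b')$, where $a=\mat{J}s+a'$ and $b=\mat{M}a+b'$, so that $a'$ sums to zero at each node.  The total form is the squared length of
\[
v=\bigl(\eta s,\ (\mat{A}-x)s+\mat{J}^T(\mat{M}a'+b'),\ \sqrt W a',\ \sqrt W b',\ a/\sqrt W,\ b/\sqrt W\bigr).
\]
Compare this with $v_0=(\eta s,\ (\mat{A}-x)s,\ \sqrt Wa',\ \sqrt Wb',\ 0,\ 0)$.  We have $|s|\le|v_0|/\eta$ and $|a'|,|b'|\le|v_0|/\sqrt W$, while $\|\mat{M}\|\le C$ and $\|\mat{J}\|^2\le\sqrt{Dn}$.  Hence $|v-v_0|\le N^CW^{-1/2}|v_0|$ with $C$ independent of~$W$, and we can choose $W$ so that
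\begin{equation}
\sum_FQ_F\ \approx_{1/n}\ s^T\bigl[(\mat{A}-x)^2+\eta^2\bigr]s+W\bigl(|a'|^2+|b'|^2\bigr).
\label{eq:compare}
\end{equation}
In particular, $\eta^2$ times the variance of~$s_u$ is $w_u+O(1/n)$.

The same argument applies to the prediction.  After $t$ iterations, $\Sigma_u(K)$ is the exact covariance at the root of the covering tree truncated at depth~$t$, with its outer ports free.  By~\eqref{eq:H} the inverses of these truncated precisions are approximated uniformly by polynomials in them.  Thus $\Sigma_u^*$ is a block of the inverse of the precision on the infinite cover.  Equation~\eqref{eq:compare} holds on the cover with $\tilde{\mat{A}}$ in place of~$\mat{A}$, so $\eta^2$ times the predicted variance of $s_u$ is $\tilde w_u+O(1/n)$.  Since $\eta^2s_u^2\le Q_u$, we conclude that
\begin{equation}
|w_u-\tilde w_u|\le\|\Sigma_u-\Sigma_u^*\|_u+O(1/n).
\label{eq:reduce}
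\end{equation}

For later use we also take determinants in~\eqref{eq:compare}.  The dimension is $O(n)$, so
\begin{equation}
\log\det H=n\int\log\bigl[(\lambda-x)^2+\eta^2\bigr]\,d\rho(\lambda)+\Phi_0+O(1).
\label{eq:logdet}
\end{equation}
The term $\Phi_0$ collects the Jacobian, the powers of~$W$, and the contributions of nodes without stubs.  It is a sum of terms belonging to individual factors and does not depend on the matching.

\subsection{Stability of the messages}
The next lemma contains no reference to~$\Lambda$, and hence none to the broadening.  The messages themselves need not be stable, but the covariances they predict are.

\begin{lemma}
\label{lem:stable}
In any state, suppose that $K_\ib\approx_{\epsilon_i}\phi_i(K)$ for every linked port~$i$.  Then
\[
\sum_F\|\Sigma_F(K)-\Sigma_F^*\|_F^2\le12\sum_i\min(1,\epsilon_i).
\]
\end{lemma}

\pf Put $R=\sum_i\min(1,\epsilon_i)$.  Diagonalizing $K_i$ and $K_\ib$ simultaneously, we see that $\Tr K_i(K_i+K_\ib)^{-1}$ changes by at most $2\min(1,\epsilon)$ when $K_\ib$ is multiplied by~$e^{\pm\epsilon}$.  By~\eqref{eq:U}, the bounds $\phi_i(K)\le e^{\epsilon_i}K_\ib$ therefore imply $U(K)\le\dim V+2R$.

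Now consider the midpoint $\bar K=\half(K+K^*)$.  By concavity,
\[
\phi_i(\bar K)\ge\half\phi_i(K)+\half\phi_i(K^*)\ge e^{-\epsilon_i}\bar K_\ib,
\]
so~\eqref{eq:U} gives $U(\bar K)\ge\dim V-2R$.  Together with the sum rule for~$K^*$, this yields
\begin{equation}
\half U(K)+\half U(K^*)-U(\bar K)\le3R.
\label{eq:defect}
\end{equation}

On the other hand, the matrix inverse is strictly convex.  Restrict attention to the unpinned ports of~$F$, which does not alter the norm in question, and put $Y=\Sigma_F(K)$ and $Z=\Sigma_F^*$.  Then $\Sigma_F(\bar K)=2(Y^{-1}+Z^{-1})^{-1}$, and
\[
\half(Y+Z)-2(Y^{-1}+Z^{-1})^{-1}=\half(Y-Z)(Y+Z)^{-1}(Y-Z)\ge\tfrac14(Y-Z)Q_F(Y-Z),
\]
because $Y+Z\le2Q_F^{-1}$.  Multiplying by~$Q_F$, taking the trace, and summing over~$F$, we find that the left side of~\eqref{eq:defect} is at least $\frac14\sum_F\|Y-Z\|_F^2$.\done

\subsection{Suppressing correlations}
The dependence among a set $B$ of free ports can be measured by
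\[
\cI(B)=\sum_{i\in B}\log\det\Sigma_i-\log\det\Sigma_B,
\]
which is twice the relative entropy of their joint distribution with respect to the product of its marginals.  Let $\epsilon(B)$ be the least $\epsilon$ for which $\Sigma_B\approx_\epsilon\bigoplus_{i\in B}\Sigma_i$.  The eigenvalues~$\xi$ of the first of these matrices relative to the second have mean~1, so $\cI(B)=\sum_\xi(\xi-1-\log\xi)$, while $\epsilon(B)=\max|\log\xi|$.  Hence
\begin{equation}
\min\bigl[\epsilon(B),\epsilon(B)^2\bigr]\le C\,\cI(B).
\label{eq:pinsker}
\end{equation}
We need the following form of the pinning lemma~\cite{Montanari08,RT12}.

\begin{lemma}
\label{lem:pin}
Fix integers $T\ge10$ and $k\ge1$, a state, and a bounded number of disjoint classes of free ports, each of size at least $T-k$.  Let $\theta$ be uniform on $\{0,\ldots,\lfloor T/2\rfloor\}$.  Let $P$ and $B$ be disjoint random sets of ports from these classes, such that $|B|\le k$ and $P$ has between $\theta-k$ and $\theta$ ports in every class.  Suppose that $(P,B)$ is uniformly distributed given $\theta$ and the sizes of $P$ and $B$ in each class.  Then, after the ports of~$P$ are pinned,
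\[
\E\,\cI(B)\le Ck^2\Lambda/T.
\]
\end{lemma}

\pf By~\eqref{eq:H} we always have $\cI(B)\le Ck\Lambda$, so we may assume $k\le T/5$.  Pin uniformly random ports, a specified number from each class, and let $h_\kappa$ be the expectation of $\log\det\Sigma_i$ for a further random port~$i$ of class~$\kappa$.  Then $|h_\kappa|\le C\Lambda$, and $h_\kappa$ decreases as any of the specified numbers increases.  Write $h_\kappa(l)$ for its value when all the numbers equal $\max(l,0)$.  The classes are large enough for this to be defined for $l\le T/2+k$.

For a Gaussian vector, $\log\det\Sigma_B$ is the sum over $i\in B$ of the values of $\log\det\Sigma_i$ with the preceding ports of~$B$ pinned.  Taking $B$ in random order, we obtain
\[
\E\bigl[\cI(B)\mid\theta\bigr]\le k\sum_\kappa\bigl[h_\kappa(\theta-k)-h_\kappa(\theta+k)\bigr].
\]
In the sum over~$\theta$, each decrement $h_\kappa(l)-h_\kappa(l+1)$ occurs at most $2k$ times, and the decrements total at most~$C\Lambda$.\done

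\subsection{Accuracy of the prediction}
We now prove Theorem~\ref{thm:window}.  We may assume $\Lambda\le n$, and we put $T=\lceil n^{4/5}\Lambda^{1/5}\rceil$.

For each role with $m_r\ge T$, cut $T$ randomly chosen links, leaving their ports free.  For the other roles cut every link.  Next choose $\theta$ as in Lemma~\ref{lem:pin}, and for each role with $m_r\ge T$ pin $\theta$ random free stubs and, independently, $\theta$ random free corners.  Call the resulting state~$S$.  By~\eqref{eq:cost} and its counterpart for~$\Sigma^*$, these operations change $\sum_F\|\Sigma_F-\Sigma_F^*\|_F$ by $O(T)$.  We work from now on in~$S$.

For a factor~$F$, let $B_F$ be the set of partners of its linked ports.  Delete~$F$, so that these partners become free, and let $\epsilon_F$ be the value of $\epsilon(B_F)$ in what remains.  We claim that
\begin{equation}
\E\min(1,\epsilon_F)\le C|F|\sqrt{\Lambda/T}.
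\label{eq:epsF}
\end{equation}
To see this, condition on the links that do not touch~$F$ and on which ports of~$F$ are linked.  This information is independent of~$\theta$.  For each role with $m_r\ge T$, the stubs outside~$F$ that these links leave unmatched form one class, and the unmatched corners outside~$F$ form another.  Each class has at least $T-|F|$ members, of which between $\theta-|F|$ and $\theta$ are pinned.  All ways of attaching~$F$ to these ports are equally likely, so $B_F$ and the pinned set are uniform given their sizes in each class.  Lemma~\ref{lem:pin} with $k=|F|$ and Eq.~\eqref{eq:pinsker} now give~\eqref{eq:epsF}.

Next we construct an approximate solution of the message passing equations.  For each linked port~$i$, let $K_i$ be the precision of $X_\ib$ in the state obtained from~$S$ by cutting the single link~$i\ib$.

Fix a factor~$F$ and a linked port $i\in F$.  With $F$ deleted, let $\Gamma$ be the joint precision of the ports in~$B_F$, and for linked $j\in F$ let $K_j^\circ$ be the precision of $X_{\bar\jmath}$ alone.  By definition, $\Gamma\approx_{\epsilon_F}\bigoplus_jK_j^\circ$.  Now restore $F$ and all of its links except~$i\ib$.  The variables of $F$ and $B_F$ have the quadratic form $Q_F+\Gamma$, subject to the restored links and the pins of~$F$.  If $\Gamma$ were exactly $\bigoplus_jK_j^\circ$, then $X_\ib$ would have precision $K_i^\circ$ and $X_i$ would have precision $\phi_i(K^\circ)$.  Therefore
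\[
K_i\approx_{\epsilon_F}K_i^\circ,\qquad K_\ib\approx_{\epsilon_F}\phi_i(K^\circ).
\]
The first relation holds at every linked port of~$F$, so $K_\ib\approx_{2\epsilon_F}\phi_i(K)$.  Restoring all the links gives in the same way $\Sigma_F\approx_{\epsilon_F}\Sigma_F(K^\circ)\approx_{\epsilon_F}\Sigma_F(K)$.  These covariances lie between $0$ and~$Q_F^{-1}$, so $\|\Sigma_F-\Sigma_F(K)\|_F\le\min(1,2\epsilon_F)$.

Lemma~\ref{lem:stable}, the Cauchy--Schwarz inequality, and Eq.~\eqref{eq:epsF} now give
\[
\E\sum_F\|\Sigma_F-\Sigma^*_F\|_F
\le C\sum_F|F|\sqrt{\Lambda/T}+C\Bigl[n\sum_F|F|^2\sqrt{\Lambda/T}\Bigr]^{1/2}
\le Cn(\Lambda/T)^{1/4}.
\]
Both this and the cost $O(T)$ of passing to~$S$ are $O\bigl(n(\Lambda/n)^{1/5}\bigr)$.  With Eq.~\eqref{eq:reduce}, this proves Theorem~\ref{thm:window}.

\section{Comparing networks of different sizes}
\label{sec:sizes}
For Theorem~\ref{thm:limit} we need a similar estimate for the effect of enlarging the network.  Let $q$ be 2 or~3, and let $\rho^{(q)}$ be the eigenvalue distribution of the random network on $qn$ nodes in which the degree sequence is repeated $q$ times.

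\begin{lemma}
\label{lem:size}
For all real $x$ and $\eta>0$, with $N=n+|x|+\eta+1/\eta$,
\[
\Bigl|\int\ell_{x,\eta}\,d\bigl(\E\rho^{(q)}-\E\rho\bigr)\Bigr|\le C(\log N)^{7/6}n^{-1/6}.
\]
\end{lemma}

\pf We use the forms~\eqref{eq:Q}, with the same $W$ and $\Lambda=C\log N$ for both sizes.  For any state write $\Phi=\log\det H$.  Pinning a free port~$i$ adds $\log\det\Sigma_i$ to~$\Phi$.  Likewise, linking several pairs $(i,j)$ of free ports adds the log determinant of the joint covariance of the differences $X_i-X_j$.  Each pin or link thus changes $\Phi$ by~$O(\Lambda)$.

Take $q$ copies of the set of factors and put $\delta=(\Lambda/n)^{1/6}$.  We will show that $\E\Phi$ changes by $O(n\Lambda\delta)$ when independent matchings within the copies are replaced by one uniform matching of the whole.  This is trivial if $\delta>\frac14$.  Otherwise put $T=\lceil\delta n\rceil$ and $k=\lceil\delta^2n\rceil$, so that $k\le T/2$.

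\textit{The interpolation.}  Leave all ports free in the roles with $m_r<T$.  For every other role choose a uniformly random partial matching with $t_r$ links from the stubs of copy~$\alpha$ to the corners of copy~$\beta$ for each $\alpha\ne\beta$, and with $m_r-T-(q-1)t_r$ links within each copy.  This leaves $T$ stubs and $T$ corners of the role unlinked in each copy.  From each of these classes pin $\theta$ random ports, with $\theta$ as in Lemma~\ref{lem:pin}.  We increase the~$t_r$, one unit at a time, from $0$ to $\lfloor(m_r-T)/q\rfloor$.  This takes $O(n)$ steps.

Deleting a random link between two given copies leaves the matching uniform with the reduced counts.  So the initial state can be coupled to $q$ independent networks with $O(T)$ differences.  A uniform matching of the whole is uniform given its counts, and these are hypergeometric with mean $m_r/q$ and standard deviation $O(\sqrt n)$.  So the final state can be coupled to it with $O(T+\sqrt n)$ differences on average.  The two ends therefore contribute an error $O(n\Lambda\delta)$, and it remains to show that each step changes $\E\Phi$ by $O(\Lambda\delta)$.

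\textit{One step.}  The states before and after a step in role~$r$ can be generated from a common state~$S_0$, which has the smaller of the two link counts for each pair of copies.  In $S_0$ choose at random $q-1$ free stubs and $q-1$ free corners of role~$r$ in every copy, and call this set~$B$.  Linking them within copies gives the earlier state.  Linking them with one link for each ordered pair $\alpha\ne\beta$ gives the later one.  In either case $\Phi$ increases by
\[
\sum_{\mathrm{new\ links}\ ij}\log\det(\Sigma_i+\Sigma_j)+O\bigl(\epsilon(B)\bigr),
\]
with covariances computed in~$S_0$.  By Lemma~\ref{lem:pin} and Eq.~\eqref{eq:pinsker}, $\E\,\epsilon(B)\le C\sqrt{\Lambda/T}\le C\delta$.

Let $\psi_\alpha(Y)$ be the average of $\log\det(\Sigma_i+Y)$ over the free stubs~$i$ of role~$r$ in copy~$\alpha$.  Given~$S_0$, the two ends of a new link are independent and uniform among the free ports of their classes.  The corners of copy~$\beta$ receive $q-1$ links in both states, and only the copies from which the stubs are drawn differ.  The step therefore changes $\E\Phi$ by at most
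\begin{equation}
C\delta+\sum_{\alpha\ne\beta}\E\sup_Y|\psi_\alpha(Y)-\psi_\beta(Y)|,
\label{eq:step}
\end{equation}
where $Y$ ranges over the $2\times2$ matrices with $\half e^{-\Lambda}\le Y\le e^\Lambda$.

\textit{The copies look alike.}  Let $B_\alpha$ be a random set of $k$ free stubs of role~$r$ in copy~$\alpha$, and put
\[
\Psi_\alpha(Y)=\log\det\bigl(\Sigma_{B_\alpha}+Y\oplus\cdots\oplus Y\bigr).
\]
The matrix here is the covariance of these stubs after independent noise is added to each.  Adding noise cannot increase relative entropy, so for every~$Y$
\[
0\le\sum_{i\in B_\alpha}\log\det(\Sigma_i+Y)-\Psi_\alpha(Y)\le\cI(B_\alpha).
\]
Given~$S_0$, the sum has mean $k\psi_\alpha(Y)$.  Jensen's inequality and Lemma~\ref{lem:pin} then give
\begin{equation}
k\,\E\sup_Y|\psi_\alpha-\psi_\beta|\le Ck^2\Lambda/T+\E\sup_Y|\Psi_\alpha-\Psi_\beta|.
\label{eq:psi}
\end{equation}

Fix $\theta$ and~$Y$.  By the symmetry between the copies, $\Psi_\alpha-\Psi_\beta$ has mean zero.  We can generate $S_0$ and the sets $B_\alpha$ by putting the stubs and the corners of each role and copy in independent random orders, and assigning links, pins, and membership of $B_\alpha$ by position.  A transposition alters a bounded number of links and pins and at most one member of~$B_\alpha$.  It therefore changes $\Sigma_{B_\alpha}$ by a matrix of bounded rank, and by the rank inequality it changes $\Psi_\alpha$ by~$O(\Lambda)$.  The permutation inequality gives
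\[
\Pr\bigl(|\Psi_\alpha(Y)-\Psi_\beta(Y)|>t\bigr)\le2\exp\bigl[-t^2/(Cn\Lambda^2)\bigr].
\]
Since $\Lambda\ge\log n$, rounding the entries of~$Y$ gives a set of $e^{O(\Lambda)}$ matrices that approximate every allowed $Y$ in the sense of~$\approx_{1/n}$.  The rounding changes $\Psi_\alpha$ by~$O(1)$.  A union bound now shows that the last term of~\eqref{eq:psi} is $O(\Lambda\sqrt{n\Lambda})=O(n\Lambda\delta^3)$.  Dividing~\eqref{eq:psi} by~$k$, we see that~\eqref{eq:step} is $O(\Lambda\delta)$, as required.

\textit{Return to the spectrum.}  The terms $\Phi_0$ in Eq.~\eqref{eq:logdet} cancel between the two sizes, so the function
\[
f(x,\eta)=\int\log\bigl[(\lambda-x)^2+\eta^2\bigr]\,d\bigl(\E\rho^{(q)}-\E\rho\bigr)
\]
is $O\bigl((\log N)^{7/6}n^{-1/6}\bigr)$ throughout the half-plane $\eta>0$.  It is harmonic there.  The gradient estimate on a disk of radius $\eta/2$ gives the same bound for $\eta\,\partial f/\partial\eta$, which is twice the integral in the lemma.\done

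\section{Counting eigenvalues}

\subsection{Removing the broadening}
Here we use, for the first time, the fact that the weights are integers.  Call a probability measure \defn{integral} if it is a weak limit of eigenvalue distributions of symmetric integer matrices whose second moments are at most a fixed constant~$C$.  Taking direct sums shows that averages of integral measures with equal weights are integral.  The absolute values in row~$u$ of~$\mat{A}$ sum to $O(|d_u|)$, so $\rho$ and $\E\rho$ are integral by~\eqref{eq:D}.

The same is true of $\tilde\rho$ and~$\E\tilde\rho$.  An \defn{$l$-fold lift} of the network has $l$ copies of every factor, each link being replaced by a perfect matching between the copies of its two ports.  In a uniformly random lift, the expected number of cycles of any fixed length in the factor graph stays bounded as $l\to\infty$.  Almost all neighborhoods of a fixed radius then agree with those of the covering tree.  By comparison of moments, the eigenvalue distribution averaged over all lifts converges weakly to~$\tilde\rho$.

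The first step in the next proof is the arithmetic argument of Refs.~\cite{Luck94,ATV13}.

\begin{lemma}
\label{lem:sharp}
Let $\omega$ and $\omega'$ be integral and let $L\ge4$.  Suppose that $|\int\ell_{x,y}\,d(\omega-\omega')|\le\delta$ whenever $|x|\le2e^L$ and $e^{-L}\le y\le e^L$.  Then
\[
\Delta(\omega,\omega')\le C\bigl(L\delta+L^{-1/2}\bigr).
\]
\end{lemma}

\pf For a symmetric integer matrix, the product of the nonzero differences over all ordered pairs of eigenvalues is an algebraic integer fixed by the Galois group.  It is therefore a nonzero integer, and the sum of the logarithms of the absolute differences is nonnegative.  The positive part of this sum, divided by the number of pairs, is bounded in terms of the second moment.  Hence for $0<\gamma<1$ the eigenvalue distribution~$\nu$ satisfies
\[
(\nu\times\nu)\bigl\{0<|\lambda-\lambda'|<\gamma\bigr\}\le C/\log(1/\gamma).
\]
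The set is open, so the bound passes to weak limits and holds for $\nu=\half(\omega+\omega')$.  If an interval shorter than $\gamma$ has mass~$m$, and the largest mass of a point in it is~$m_0$, then the left side is at least $m(m-m_0)\ge(m-m_0)^2$.

Put $\eta=e^{-L}$, fix $|x|\le L$, and apply this to $I=[x-\sqrt\eta,x+\sqrt\eta]$ with $\gamma=3\sqrt\eta$.  We obtain a point $\lambda_0\in I$ such that
\begin{equation}
(\omega+\omega')\bigl(I\setminus\{\lambda_0\}\bigr)\le CL^{-1/2}.
\label{eq:peak}
\end{equation}

Next we build a step function out of Lorentzians.  With $t=\lambda-x$,
\[
\mathop\mathrm{sgn}t={2\over\pi}\int_0^\infty{4ty^2\over t^4+4y^4}\,dy
={2\over\pi}\int_0^\infty\bigl[\ell_{x+y,y}(\lambda)-\ell_{x-y,y}(\lambda)\bigr]{dy\over y}.
\]
Integrate this against $\omega-\omega'$.  The range $\eta\le y\le1/\eta$ contributes $O(L\delta)$.  The range $y>1/\eta$ gives a function bounded by $\eta|t|$, and so contributes $O(Le^{-L})$.  The range $y<\eta$ gives a function $r(\lambda)$ with
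\[
|r(\lambda)|\le\min\bigl(1,\eta^3/|t|^3\bigr)\le2\ell_{x,\eta}(\lambda).
\]
Outside $I$ we have $\ell_{x,\eta}\le\eta$.  Using~\eqref{eq:peak} twice, we find
\[
\Bigl|\int r\,d(\omega-\omega')\Bigr|
\le2\ell_{x,\eta}(\lambda_0)\,\bigl|(\omega-\omega')(\{\lambda_0\})\bigr|+CL^{-1/2}
\le2\Bigl|\int\ell_{x,\eta}\,d(\omega-\omega')\Bigr|+CL^{-1/2}.
\]
Thus $|\int\mathop\mathrm{sgn}(\lambda-x)\,d(\omega-\omega')|\le C(L\delta+L^{-1/2})$ for $|x|\le L$.  For $|x|>L$ the same bound follows from Chebyshev's inequality.  One-sided limits in~$x$ give the bound for open and closed half-lines, and hence for all intervals.\done

\subsection{Fluctuations}
A transposition in the matching changes two rows of~$\mat{J}$, and so changes $\mat{A}$ by a matrix of rank at most~4.  It therefore changes $\rho(I)$ by $O(1/n)$ for every interval.  If we lift the two networks using the same matchings on their common links, the $l$-fold lifts differ by rank at most~$4l$.  Letting $l\to\infty$, we see that $\tilde\rho(I)$ also changes by $O(1/n)$.

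Apply the permutation inequality to the open and closed half-lines that end at the $n$-quantiles of $\E\rho$, and likewise for~$\E\tilde\rho$.  A union bound, with monotonicity between the quantiles, shows that
\begin{equation}
\Delta(\rho,\E\rho)+\Delta(\tilde\rho,\E\tilde\rho)\le Cn^{-1/4}
\label{eq:conc}
\end{equation}
with probability at least $1-e^{-\sqrt n}$.

\subsection{Proofs of Theorems~\ref{thm:mp} and~\ref{thm:limit}}
Take $L=n^{2/17}$.  By Theorem~\ref{thm:window}, the measures $\E\rho$ and $\E\tilde\rho$ satisfy the hypothesis of Lemma~\ref{lem:sharp} with $\delta=C(L/n)^{1/5}$.  Hence $\Delta(\E\rho,\E\tilde\rho)\le Cn^{-1/17}$, and Eq.~\eqref{eq:conc} completes the proof of Theorem~\ref{thm:mp}.

For Theorem~\ref{thm:limit} take $L=n^{1/16}$.  Lemmas~\ref{lem:size} and~\ref{lem:sharp} give
\[
\Delta\bigl(\E\rho,\E\rho^{(q)}\bigr)\le C\bigl(L^{13/6}n^{-1/6}+L^{-1/2}\bigr)\le Cn^{-1/32}
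\]
for $q=2,3$.  Repeating the degree sequence preserves~\eqref{eq:D}.  Summing a geometric series, we get the same bound when $q$ is any power of 2 or~3.

Now take a second degree sequence satisfying~\eqref{eq:D}, with $n'$ nodes, degree distribution~$p'$, and eigenvalue distribution~$\rho'$.  Since $\log2/\log3$ is irrational, we can let $a,b\to\infty$ so that the ratio of $n_1=2^an$ to $n_2=3^bn'$ tends to~1.  In the two repeated sequences, identify as many nodes of each degree vector, and as many copies of each motif, as possible.  The numbers of motifs are determined linearly by the numbers of stubs, so the unidentified nodes and ports number $R\le Cn_1[\|p_n-p'\|+o(1)]$.

If we remove a stub and a corner of the same role from a uniform matching, and link their partners if they were not linked to each other, the matching remains uniform.  With $O(R)$ such removals both matchings reduce to uniform matchings on the same set of ports, which we can couple to be equal.  The matrices~\eqref{eq:A}, padded with zeros to a common size, then differ by rank~$O(R)$.  The rank inequality gives
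\begin{equation}
\Delta(\E\rho,\E\rho')\le C\bigl(n^{-1/32}+n'^{\,-1/32}+\|p_n-p'\|\bigr).
\label{eq:cauchy}
\end{equation}

Let $p'\to p$, repeating the sequences if necessary so that $n'\to\infty$.  By~\eqref{eq:cauchy} the measures $\E\rho'$ form a Cauchy sequence for~$\Delta$, and their limit~$\rho_p$ does not depend on the sequences chosen.  Passing to the limit in~\eqref{eq:cauchy} and using~\eqref{eq:conc} proves Theorem~\ref{thm:limit}.

\section{Examples}

\subsection{Poisson random graphs}
Fix densities~$c_\sigma$, take $\lfloor c_\sigma n\rfloor$ copies of each motif, and place every corner on an independent, uniformly random node.  With edges and triangles this is a version of the Poisson network studied numerically in Ref.~\cite{Newman19}.  Conditional on its degrees it is a network of the type we have considered.  In this example constants may depend on the~$c_\sigma$.

Let $p$ be the product of Poisson distributions with the corresponding means.  Adding or removing $O(\sqrt n)$ random stubs on average turns the degrees into independent samples from~$p$, and $\sum_d(1+|d|)\sqrt{p(d)}$ is finite.  Hence $\E\|p_n-p\|=O(n^{-1/2})$.  For large enough~$D$, Chebyshev's inequality shows that~\eqref{eq:D} fails with probability $O(1/n)$.  Theorem~\ref{thm:limit} now gives
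\begin{equation}
\E\,\Delta(\rho,\rho_p)\le Cn^{-1/32}.
\label{eq:poisson}
\end{equation}

The Erd\H{o}s--R\'enyi graph $G(n,c/n)$ can be coupled to this model, with $\lfloor cn/2\rfloor$ single edges, so that on average $O(\sqrt n)$ edges differ.  By the rank inequality, \emph{Eq.~\eqref{eq:poisson} holds for $G(n,c/n)$ for every fixed $c>0$,} including the critical values $c=1$ and $c=e$.

No exponent larger than $\half$ is possible here.  With probability bounded away from zero, two independent samples of $G(n,c/n)$ have second spectral moments that differ by at least~$n^{-1/2}$, while all their eigenvalues lie in $[-\log n,\log n]$.  Their distance $\Delta$ is then at least of order $n^{-1/2}/\log^2n$.

\subsection{Delta-function peaks}
Taking the interval in Theorem~\ref{thm:mp} to be a single point, we find that with high probability every real number~$\lambda$ has multiplicity $n\tilde\rho(\{\lambda\})+O(n^{16/17})$.  Thus message passing misses no substantial peak, and a substantial peak that it predicts consists of exactly equal eigenvalues, not merely close ones.

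The peaks visible in the examples of Ref.~\cite{Newman19} are at integers, and for these we can say more.  Fix an integer~$x$.  The nonzero eigenvalues of a symmetric integer matrix have a nonzero integer product.  Arguing as in Lemma~\ref{lem:sharp}, an integral measure therefore gives mass at most $C/L$ to the set $0<|\lambda-x|<e^{-L/2}$, where $C$ now depends also on~$x$.  For $\eta=e^{-L}$ the nonnegative quantities $w_u-\rho_u(\{x\})$ and $\tilde w_u-\tilde\rho_u(\{x\})$ thus have averages $O(1/L)$.  Theorem~\ref{thm:window} with $L=n^{1/6}$ gives
\[
\E\,{1\over n}\sum_u\bigl|\rho_u(\{x\})-\tilde\rho_u(\{x\})\bigr|\le Cn^{-1/6}.
\]
The number $\rho_u(\{x\})$ is the diagonal element at~$u$ of the projection onto the eigenspace of~$x$.  So message passing also tells us, to power-law accuracy, how the degenerate states are distributed over the nodes.

\section{Conclusions}
We have bounded the error of message passing at zero broadening for random networks built from a fixed list of motifs, with integer weights and degrees of bounded mean square.  The predicted fraction of eigenvalues is correct in every interval to within a power of the network size, and the spectrum approaches its limit at a power-law rate when the degree distribution does.  The only regularity of the spectrum that we needed is the logarithmic kind that all integer matrices have.  This was enough because the stability of the Gaussian equations does not depend on the broadening, and the cost of suppressing correlations depends on it only logarithmically.

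Several questions remain.  Our errors are absolute, so they say little about an interval that holds fewer than $n^{16/17}$ eigenvalues.  For Poisson random graphs there is a wide gap between the exponent $1/32$ and the upper limit~$1/2$.  Integer weights were used only to remove the broadening, and we do not know whether Theorems~\ref{thm:mp} and~\ref{thm:limit} hold for arbitrary real weights.  Finally, the proof of Theorem~\ref{thm:window} used the randomness of the matching only to establish Eq.~\eqref{eq:epsF}.  A proof of that bound for networks formed by triadic closure, for instance, would be the natural first step in extending the theorem to them.

\end{document}
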